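# On randomized finite sample confidence intervals under partial interference: Wald length to second order for bounded outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage randomized experiment, a person's outcome may depend on the treatments given to everyone in the same group. Tchetgen Tchetgen and VanderWeele (2012) obtained finite sample confidence intervals that leave this dependence unrestricted. In this paper we show that the same guarantee can be had at the length of the Wald interval, up to a third-order term. For bounded outcomes and confidence levels of at least 90%, we give an explicit randomized interval for the direct effect that is valid for every number $C\ge2$ of groups assigned to the strategy of interest. Its length exceeds the Wald length by $O(C^{-3/2})$ when the sample variance of the group estimates is bounded away from zero. If each group has at least $C^3$ possible allocations, no valid interval improves on this by more than $O(C^{-3/2})$ on average over the families of populations we describe, and nonrandomized intervals that are symmetric in the group estimates lose a term of order $C^{-1}$. The construction extends to indirect, total and overall effects when the allocation ratio is a fixed rational number. The constant in the third-order term is large, so the gain in length is asymptotic.

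## 1 Introduction

Vaccinating one person can protect another, and tutoring one pupil can change what classmates learn. Such dependence of one individual's outcome on the treatments of others is known as interference. When it is confined to separate groups (Sobel, 2006), two-stage randomization allows unbiased estimation of direct, indirect, total and overall effects (Hudgens and Halloran, 2008). Tchetgen Tchetgen and VanderWeele (2012) constructed confidence intervals for these effects that hold in finite samples, for binary outcomes, whatever the form of the interference within groups. Rigdon and Hudgens (2015) obtained narrower exact intervals by assuming stratified interference, and Liu and Hudgens (2014) developed large sample theory.

In this paper we ask how much length a finite sample guarantee must cost. For $n$ independent bounded observations with a common mean, it is known to cost nothing at the leading order $n^{-1/2}$ (Romano and Wolf, 2000; Ming et al., 2026). We show that with auxiliary randomization it also costs nothing at order $n^{-1}$, provided the variance is not degenerate and the confidence level is at least 90%. This remains true when the means are unequal and the groups are sampled without replacement, as they are in a two-stage experiment. To our knowledge the result is new even for identically distributed observations.

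Sections 2 and 3 give the notation and the causal estimands. In section 4 we review the available intervals and present the new ones. In section 5 we give lower bounds on length, and in section 6 we discuss limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Counterfactuals

There are $N$ groups, and group $i$ has $n_i$ members. Its treatment allocation is $\mathbf A_i=(A_{i1},\dots,A_{in_i})\in\{0,1\}^{n_i}$. Under allocation $\mathbf a_i$, individual $j$ has a fixed counterfactual outcome $Y_{ij}(\mathbf a_i)\in[0,1]$, and we observe $Y_{ij}(\mathbf A_i)$. We call the collection of all counterfactual outcomes a *schedule*. The notation rules out interference between groups. Apart from this and the bounds on the outcome, the schedule is arbitrary.

### 2.2 Treatment assignment

There are two strategies, $\alpha_0$ and $\alpha_1$. Under $\alpha_r$, exactly $K_{r,i}$ members of group $i$ are treated, where $0<K_{r,i}<n_i$, and all such allocations are equally likely.

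**Assumption 1.** *A simple random sample of $C$ groups is assigned to $\alpha_0$ and the other groups to $\alpha_1$. Given this assignment, the allocations $\mathbf A_1,\dots,\mathbf A_N$ are drawn independently from the assigned strategies.*

We write $S_i=1$ if group $i$ is assigned to $\alpha_0$ and $S_i=0$ otherwise. Let $\mathbf S=(S_1,\dots,S_N)$ and $q=C/N$. Let $M_i=\binom{n_i}{K_{0,i}}$ be the number of allocations available to group $i$ under $\alpha_0$.

## 3 Causal estimands

For a strategy $\alpha$ and $a\in\{0,1\}$, let

$$\overline Y_i(a;\alpha)=\frac1{n_i}\sum_j E_\alpha\{Y_{ij}(\mathbf A_i)\mid A_{ij}=a\},\qquad \overline Y_i(\alpha)=\frac1{n_i}\sum_jE_\alpha\{Y_{ij}(\mathbf A_i)\}.$$

Omitting the subscript $i$ denotes the average over all $N$ groups. The direct, indirect, total and overall effects are

$$\overline{DE}=\overline Y(0;\alpha_0)-\overline Y(1;\alpha_0),\qquad \overline{IE}=\overline Y(0;\alpha_0)-\overline Y(0;\alpha_1),$$

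$$\overline{TE}=\overline Y(0;\alpha_0)-\overline Y(1;\alpha_1),\qquad \overline{OE}=\overline Y(\alpha_0)-\overline Y(\alpha_1).$$

The conditional direct effect $\overline{DE}_c$ is the average of $\overline Y_i(0;\alpha_0)-\overline Y_i(1;\alpha_0)$ over the groups with $S_i=1$.

## 4 Inference in two-stage randomized studies

### 4.1 Estimation

Let $\hat Y_i(a)$ be the mean outcome of the members of group $i$ who receive treatment $a$, and let $\hat Y_i$ be the mean outcome of the whole group. Given that the group is assigned to $\alpha$, these are unbiased for $\overline Y_i(a;\alpha)$ and $\overline Y_i(\alpha)$ (Hudgens and Halloran, 2008). For $S_i=1$, call $D_i=\hat Y_i(0)-\hat Y_i(1)\in[-1,1]$ the *group estimate*, and put

$$\widehat{DE}=\frac1C\sum_{i:S_i=1}D_i,\qquad \hat\sigma^2=\frac1{C-1}\sum_{i:S_i=1}(D_i-\widehat{DE})^2 .$$

Throughout, $1-\gamma$ is the confidence level, $z=\Phi^{-1}(1-\gamma/2)$, and $|I|$ is the length of an interval $I$. The Wald interval is $\widehat{DE}\pm z\hat\sigma/\sqrt C$. It has no finite sample guarantee.

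### 4.2 Existing confidence intervals

Theorem 1 of Tchetgen Tchetgen and VanderWeele (2012) gives the interval $\widehat{DE}\pm\varepsilon^*$, where

$$(\varepsilon^*)^2=\Big\{4(1-q)^2+\frac4N\sum_i(1-M_i^{-1})^2\Big\}\frac{\ln(2/\gamma)}{2qC}.\tag{1}$$

For $\gamma=0.05$, $q=1/2$ and large groups, $\varepsilon^*\approx4.30/\sqrt C$ whatever the data. The Wald half-length is $1.96\,\hat\sigma/\sqrt C$.

Sandoval et al. (2026) and Freidling (2026) give sharper concentration-based intervals for single-stage experiments. The inequalities of Maurer and Pontil (2009) and Freidling (2026) adapt to the variance and allow unequal means, but their leading terms exceed the Wald term.

The Wald leading term has been attained for a common mean by Romano and Wolf (2000), Austern and Mackey (2022), and Martinez-Taboada and Ramdas (2026). The last of these also treats single-stage sampling without replacement. The closest benchmark is the interval of Gaffke (2005). Vlassis and Thomas (2026) proved its validity for independent variables with a common mean, and Ming et al. (2026) proved its first-order efficiency. It reduces to the Clopper–Pearson interval for binary data, and so is longer than the Wald interval by a term of order $1/n$. These common-mean results do not cover the $D_i$, whose means differ between groups.

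### 4.3 Finite sample inference for a bounded outcome

Our first lemma removes the dependence created by the first stage, at no cost in coverage.

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent with values in $[-1,1]$, and let $\mu$ be the average of their means. Independently draw a simple random sample of $C$ of them. The law of the unordered sample is a finite mixture of laws of unordered $C$-tuples of independent $[-1,1]$-valued variables, and in every component the average of the means is exactly $\mu$.*

Thus any procedure that is symmetric in its inputs and covers the average mean of independent variables also covers $\overline{DE}$.

We now describe such a procedure. Let

$$\tau^2=12z^2/\gamma,\qquad U=\tau G+B,$$

where $G$ is standard normal, $B$ has the Jackson density

$$\frac{3}{8\pi}\Big\{\frac{\sin(x/4)}{x/4}\Big\}^4,$$

and $G$ and $B$ are independent of each other and of the data. For $n\ge2$ and $\mathbf x\in[-1,1]^n$, let $V(\mathbf x)=\sum_i(x_i-\bar x)^2/\{n(n-1)\}$ and define the closed interval

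$$\mathcal I(\mathbf x)=\bar x+\frac{2U}{n}\ \pm\ z\sqrt{V(\mathbf x)+\frac{8\tau^2}{n^2}}.\tag{2}$$

This is the Wald interval with its center perturbed at order $1/n$ and its variance estimate increased at order $1/n^2$. Its length does not depend on $U$.

**Lemma 2.** *Let $0<\gamma\le0.1$ and $n\ge2$. If the coordinates of $\mathbf x$ are independent random variables in $[-1,1]$, then $\mathcal I(\mathbf x)$ contains the average of their means with probability at least $1-\gamma$.*

The proof combines several classical ideas. Auxiliary randomization removes the effect of discreteness, as in Stevens (1950). The studentized statistic is linearized, as is common for self-normalized sums (Jing, Shao and Wang, 2003). The leading errors in the two tails then cancel, as they do in Edgeworth expansions for symmetric intervals (Hall, 1992). Explicit Edgeworth bounds of order $1/n$ are available under conditions on the characteristic function of the data (Derumigny, Girard and Guyonvarch, 2024). Lemma 2 needs no such condition and no lower bound on the variance.

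The two lemmas give our main result.

**Theorem 1.** *Suppose that Assumption 1 holds, the outcomes lie in $[0,1]$, $C\ge2$ and $0<\gamma\le0.1$. Let $I_{DE}=\mathcal I(D_i:S_i=1)$. For every schedule,*

$$\Pr(\overline{DE}\in I_{DE})\ge1-\gamma,\qquad \Pr(\overline{DE}_c\in I_{DE}\mid\mathbf S)\ge1-\gamma,$$

*where the probabilities refer to the design and to $U$. For every data set with $\hat\sigma>0$,*

$$|I_{DE}|\le\frac{2z\hat\sigma}{\sqrt C}+\frac{8z\tau^2}{\hat\sigma\,C^{3/2}}.\tag{3}$$

The bound (3) has no term of order $1/C$. It also does not depend on $q$, whereas (1) grows without bound as $q\to0$ with $C$ fixed. The same interval serves for the population effect and the conditional effect.

Because $\tau$ is large, $I_{DE}$ is long when $C$ is moderate. The following rule protects against this.

**Corollary 1.** *Under the conditions of Theorem 1, let $\varepsilon_H^2=2\ln(2/\gamma)/C$. Report $\widehat{DE}\pm\varepsilon_H$ if*

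$$\varepsilon_H^2\le z^2\{1/(C-1)+8\tau^2/C^2\},$$

*and report $I_{DE}$ otherwise. The reported interval covers $\overline{DE}$ with probability at least $1-\gamma$, and it equals $I_{DE}$ for all sufficiently large $C$. If $q\le1/2$, it is never longer than the interval given by (1).*

Some restriction on $q$ is to be expected in this comparison, since (1) as printed can be too small when $q$ is near one. Take $n_i=2$, $Y_{i1}\equiv1$ and $Y_{i2}\equiv0$, so that the $D_i$ are independent fair signs. For $q=0.9$ and $\gamma=0.05$, formula (1) gives $1.46/\sqrt C$, and the coverage tends to about $0.86$.

We next consider the other three effects. Each is estimated by a difference of arm averages of group summaries $W_i\in[0,1]$. For example, for the total effect $W_i=\hat Y_i(0)$ if $S_i=1$ and $W_i=\hat Y_i(1)$ if $S_i=0$. Let $s_r^2$ be the sample variance of the $W_i$ among groups assigned to $\alpha_r$, and let

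$$\hat V=s_0^2/C+s_1^2/(N-C)$$

be the usual variance estimate.

Put $g=\gcd(N,C)$. After the experiment, split each arm uniformly at random into $g$ numbered sets of equal size, independently for the two arms. Let $x_b$ be the mean of the $W_i$ in set $b$ of the $\alpha_0$ arm minus the mean in set $b$ of the $\alpha_1$ arm. This representation of complete randomization by random blocks is similar to the mini-batch device of Sandoval et al. (2026).

**Theorem 2.** *Suppose that Assumption 1 holds, the outcomes lie in $[0,1]$, $0<C<N$, $g\ge2$ and $0<\gamma\le0.1$. For each of $\overline{IE}$, $\overline{TE}$ and $\overline{OE}$ and every schedule, the corresponding interval $I=\mathcal I(x_1,\dots,x_g)$ has coverage at least $1-\gamma$. Moreover,*

$$E(|I|\mid\text{data})\le2z\sqrt{\hat V+8\tau^2/g^2}.$$

*If $q$ is a fixed rational number and $N\hat V$ is bounded away from zero, the right side is $2z\sqrt{\hat V}+O(N^{-3/2})$.*

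## 5 Lower bounds on length

One might hope to shorten $I_{DE}$ by using the individual outcomes, by applying a finite population correction, or by correcting for skewness. One might also hope to dispense with $U$. The next theorem limits these possibilities.

Let $F$ be a nondegenerate law with finite support in $[-1,1]$, and let $\Theta$ be the interior of the convex hull of its support. For $\theta\in\Theta$, let $F_\theta$ be the exponential tilt of $F$ with mean $\theta$, and let $\sigma_\theta^2$ be its variance.

We generate a schedule as follows. For each group $i$ and each allocation $\mathbf a$ possible under $\alpha_0$, draw $D_i(\mathbf a)$ independently from $F_\theta$, and set

$$Y_{ij}(\mathbf a)=\{1+(1-2a_j)D_i(\mathbf a)\}/2 .$$

Set all other counterfactual outcomes to zero. Let $E_\theta$ denote expectation over this schedule, the design and any auxiliary randomization. Define the excess length of an interval $I$ by

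$$e_\theta(I)=E_\theta|I|-2z\sigma_\theta/\sqrt C .$$

**Theorem 3.** *Fix $0<\gamma\le0.1$. Suppose that Assumption 1 holds, $C\ge2$, and $M_i\ge C^3$ and $K_{0,i}\ne K_{1,i}$ for all $i$. Then*

$$e_\theta(I_{DE})\le8z\tau^2\sigma_\theta^{-1}C^{-3/2}.\tag{4}$$

*Let $I$ be any interval, possibly randomized and depending on all the data, that covers $\overline{DE}$ with probability at least $1-\gamma$ for every schedule.*

*(a) Let $\theta_0<\theta_1$ lie in $\Theta$, and let $w$ be the density on $[\theta_0,\theta_1]$ proportional to $(\theta-\theta_0)^2(\theta_1-\theta)^2$. There is a constant $c$, depending only on $F$, $\theta_0$, $\theta_1$ and $\gamma$, such that*

$$\int e_\theta(I)\,w(\theta)\,d\theta\ge-c\,C^{-3/2}.$$

*(b) Let $F$ be supported on $\{-1,1\}$, so that all outcomes are binary. If $I$ is a nonrandomized symmetric function of the $C$ group estimates, then, uniformly over such intervals as $C\to\infty$,*

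$$\frac12\int_{-1}^1e_\theta(I)\,d\theta\ge\frac{1-o(1)}{C}.$$

By (4) and part (a), the terms of order $C^{-1/2}$ and $C^{-1}$ in the length of $I_{DE}$ are both optimal on average over any fixed segment of these families, however short. This is not a claim about a single value of $\theta$, to which an interval could be tailored.

In part (b), $\sigma_\theta^{-1}$ is integrable, so the corresponding average for $I_{DE}$ is at most of order $C^{-3/2}$. Hence for large $C$ it is shorter on average than every valid nonrandomized symmetric interval. The proof uses only coverage under independent sampling from $F_\theta$, so this comparison also applies to Gaffke's interval.

When half of each group is treated, the condition $M_i\ge C^3$ asks only for group sizes of order $\log C$.

## 6 Concluding remarks

For bounded outcomes with nondegenerate group estimates, a finite sample guarantee under unrestricted interference within groups can be obtained for a third-order increase in the Wald length.

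The main limitation is the size of $\tau$, which we chose to keep the proof short. At the 95% level, the rule of Corollary 1 switches to $I_{DE}$ only when $C$ is about 8000. Our results therefore identify the attainable order, but they do not yet give a competitive interval for trials of ordinary size. We do not know the smallest valid constant or its correct dependence on $\gamma$. It also remains to treat indirect effects when $\gcd(N,C)$ is small, and to find lower bounds for small groups such as households.

## References

1. Austern M, Mackey L. Efficient concentration with Gaussian approximation. 2022. arXiv:2208.09922.
2. Crow EL. Confidence intervals for a proportion. Biometrika. 1956; 43:423–435.
3. Derumigny A, Girard L, Guyonvarch Y. Explicit non-asymptotic bounds for the distance to the first-order Edgeworth expansion. Sankhya A. 2024; 86:261–336.
4. Freidling T. Randomization inference with concentration inequalities. 2026. arXiv:2609.18586.
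5. Gaffke N. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. Mathematical Methods of Statistics. 2005; 14:451–467.
6. Hall P. The Bootstrap and Edgeworth Expansion. Springer; 1992.
7. Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963; 58:13–30.
8. Hudgens MG, Halloran ME. Toward causal inference with interference. Journal of the American Statistical Association. 2008; 103:832–842.
9. Jing BY, Shao QM, Wang Q. Self-normalized Cramér-type large deviations for independent random variables. Annals of Probability. 2003; 31:2167–2215.
10. Liu L, Hudgens MG. Large sample randomization inference of causal effects in the presence of interference. Journal of the American Statistical Association. 2014; 109:288–301.
11. Martinez-Taboada D, Ramdas A. Gaussian-efficient testing by betting on the mean of bounded data. 2026. arXiv:2608.21694.
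12. Maurer A, Pontil M. Empirical Bernstein bounds and sample variance penalization. Conference on Learning Theory. 2009.
13. Ming J, Ramdas A, Shen Y, Wang R, Waudby-Smith I. A triply efficient finite-sample confidence interval for bounded means. 2026. arXiv:2607.18661.
14. Pratt JW. Length of confidence intervals. Journal of the American Statistical Association. 1961; 56:549–567.
15. Rigdon J, Hudgens MG. Exact confidence intervals in the presence of interference. Statistics and Probability Letters. 2015; 105:130–135.
16. Romano JP, Wolf M. Finite sample nonparametric inference and large sample efficiency. Annals of Statistics. 2000; 28:756–778.
17. Sandoval RJ, Balakrishnan S, Feller A, Jordan MI, Waudby-Smith I. On nonasymptotic confidence intervals for treatment effects in randomized experiments. 2026. arXiv:2601.11744.
18. Sobel ME. What do randomized studies of housing mobility demonstrate? Causal inference in the face of interference. Journal of the American Statistical Association. 2006; 101:1398–1407.
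19. Stevens WL. Fiducial limits of the parameter of a discontinuous distribution. Biometrika. 1950; 37:117–129.
20. Tchetgen Tchetgen EJ, VanderWeele TJ. On causal inference in the presence of interference. Statistical Methods in Medical Research. 2012; 21:55–75.
21. Vlassis N, Thomas PS. An exact distribution-free test for means of nonnegative random variables. 2026. Preprint.

## APPENDIX

### Proof of Lemma 1

We use induction on $N-C$. The case $N=C$ is immediate. If $N>C$, draw the sample by deleting a uniformly chosen index $J$ and then sampling $C$ of the remaining variables.

Let $\mu_i=EX_i$. The laws for $J$ under which $E\mu_J=\mu$ form a polytope containing the uniform law. The polytope is the simplex cut by one linear equation, so each vertex is supported on at most two indices. It suffices to treat the case in which $J$ has such a law and is independent of the $X_i$.

If $J$ is constant, the deleted variable has mean $\mu$. If $J$ takes two values $k$ and $l$, let $X^*$ be whichever of $X_k$ and $X_l$ is retained. It is a function of $(J,X_k,X_l)$, so it is independent of the other $N-2$ variables, and its mean is $\mu_k+\mu_l-\mu$.

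In both cases we are left with $N-1$ independent variables in $[-1,1]$ whose means average to $\mu$. The induction hypothesis applies to them. ∎

### Proof of Lemma 2

*Step 1: notation.* Put $X_i=(1+x_i)/2\in[0,1]$, and let $\mu$ be the average of their means. Define

$$\varepsilon_i=X_i-EX_i,\qquad \rho_i=(X_i-\mu)^2-E(X_i-\mu)^2,\qquad T=\sum_i\varepsilon_i,\qquad R=\sum_i\rho_i,$$

$$\sigma^2=\operatorname{Var}T,\qquad v=\sum_iE(X_i-\mu)^2+2\tau^2 .$$

Each $\varepsilon_i$ and $\rho_i$ has mean zero and range at most one. We have

$$\sigma^2\le n/4,\qquad \sigma^2\le v-2\tau^2,\qquad \operatorname{Var}R\le\sum_iE(X_i-\mu)^4\le v.$$

Since $\sum_i(X_i-\bar X)^2+2\tau^2=v+R-T^2/n$, failure of (2) to cover implies the event

$$\mathcal F=\big\{|T+U|>z\sqrt{v+R-T^2/n}\big\}.$$

Put

$$\ell=z\sqrt v,\qquad \kappa=\frac z{2\sqrt v},\qquad s^2=\sigma^2+\kappa^2\operatorname{Var}R+\tau^2 .$$

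As $\gamma\le0.1$, we have $z\ge1.64$ and $\tau^2\ge120z^2$. Also $\kappa^2\operatorname{Var}R\le z^2/4$. It follows that

$$s\ge\tau\ge10z,\qquad v-s^2\ge0.99\,\tau^2,\qquad \kappa\le\min\{0.04,\ z/(2s)\}.\tag{5}$$

The variable $B$ is symmetric with variance 12. Its characteristic function $h$ is proportional to a fourfold convolution of the indicator of $[-1/4,1/4]$. Hence $h$ vanishes outside $[-1,1]$, and $0\le1-h(t)\le6t^2$.

*Step 2: linearization.* Let

$$L_\pm=\pm T-\kappa R,\qquad H=\kappa(R^2/v+2T^2/n).$$

Write $r=R/v$ and $b=T^2/(nv)$. If $H\le1$, then $r^2+2b\le2/(z\sqrt v)<1/16$, so $r-b\ge-1/2$. For $y\ge-1/2$,

$$1+\frac y2-\sqrt{1+y}=\frac{y^2}{2(1+\sqrt{1+y})^2}\le\frac{y^2}4 .$$

Taking $y=r-b$ and using $b\le1$ gives $\sqrt{1+r-b}\ge1+r/2-(r^2+2b)/2$. Therefore, on $\{H\le1\}$,

$$z\sqrt{v+R-T^2/n}\ \ge\ \ell+\kappa R-H .$$

Since $U$ is symmetric and independent of the data,

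$$\Pr(\mathcal F)\le\Pr(H>1)+\sum_\pm\Pr(L_\pm+U>\ell)+\sum_\pm\Pr(\ell-H<L_\pm+U\le\ell,\ H\le1).\tag{6}$$

Independence gives $ER^4\le3v^2+v$ and $ET^4\le3\sigma^4+\sigma^2\le7n^2/16$. By Minkowski's inequality, $(EH^2)^{1/2}\le(1.74+1.33)\kappa$. So by (5) the first term of (6) satisfies

$$\Pr(H>1)\le2.4\,z^2/s^2.\tag{7}$$

*Step 3: characteristic functions.* Let $\eta=\pm\varepsilon_i-\kappa\rho_i$ be a summand of $L_\pm$, with variance $\omega$ and characteristic function $\varphi$. Its range is at most $1.04$, so $\omega\le0.271$. For $|t|\le1$ we have $|\varphi(t)-1|\le\omega t^2/2\le0.136\,t^2$. Taylor's formula and the bound $|\log(1+y)-y|\le|y|^2/\{2(1-|y|)\}$ give

$$\Big|\log\varphi(t)+\frac{\omega t^2}2+\frac{\mathrm it^3E\eta^3}6\Big|\le\Big(\frac{1.04^2}{24}+\frac{0.136}{4\times0.864}\Big)\omega t^4\le\frac{\omega t^4}{10}.\tag{8}$$

The variance of $L_\pm+\tau G$ is $s_\pm^2=s^2\mp\Delta$, where $\Delta=2\kappa\operatorname{Cov}(T,R)$. By the Cauchy–Schwarz inequality and (5),

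$$|\Delta|\le z\sigma\le zs\le s^2/10 .$$

Its third cumulant is $k_\pm=\sum_iE(\pm\varepsilon_i-\kappa\rho_i)^3$, and $|k_\pm|\le1.04\,s_\pm^2$. The terms odd in $\varepsilon_i$ cancel in $k_++k_-$, so

$$|k_++k_-|\le6\kappa\sigma^2+2\kappa^3\operatorname{Var}R\le6\kappa s^2\le3zs .$$

By (8), for $|t|\le1$ the characteristic function of $L_\pm+\tau G$ is $\psi_\pm(t)=\exp(-s^2t^2/2+a_\pm)$, where

$$a_\pm=\pm\frac{\Delta t^2}2-\frac{\mathrm ik_\pm t^3}6+r_\pm,\qquad |r_\pm|\le\frac{s_\pm^2t^4}{10}.$$

The preceding bounds yield

$$\operatorname{Re}a_\pm\le\frac{s^2t^2}6,\qquad |a_\pm|\le\frac{zst^2}2+\frac{s^2|t|^3}3,\qquad |a_++a_-|\le\frac{zs|t|^3}2+\frac{s^2t^4}5 .$$

Since $|e^a-1-a|\le\tfrac12|a|^2e^{\max(\operatorname{Re}a,0)}$, we obtain for $|t|\le1$

$$|\psi_++\psi_--2e^{-s^2t^2/2}|\le e^{-s^2t^2/3}\Big(\frac{zs|t|^3}2+\frac{s^2t^4}5+\frac{z^2s^2t^4}2+\frac{2s^4t^6}9\Big).\tag{9}$$

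*Step 4: the sum of the two tails.* Write $\bar\Phi=1-\Phi$. By Fourier inversion,

$$\Big|\sum_\pm\Pr(L_\pm+U>\ell)-2\bar\Phi(\ell/s)\Big|\le\frac1\pi\int_0^\infty\big|h(\psi_++\psi_-)-2e^{-s^2t^2/2}\big|\,\frac{dt}t .$$

By the properties of $h$, the absolute value in the integrand is at most $12t^2e^{-s^2t^2/2}$ plus the right side of (9). The integrals $\int_0^\infty u^ke^{-u^2/3}\,du$ for $k=2,3,5$ are at most $2.31$, $4.5$ and $27$. Using $z\ge1.64$, we conclude that

$$\sum_\pm\Pr(L_\pm+U>\ell)\le2\bar\Phi(\ell/s)+\frac{18.9+1.16z+2.25z^2}{\pi s^2}\le2\bar\Phi(\ell/s)+\frac{3.2\,z^2}{s^2}.\tag{10}$$

*Step 5: the error of linearization.* Fix a sign. Write $L=L_\pm=\sum_i\eta_i$, and let $\varphi_i$ be the characteristic function of $\eta_i$. Let $Z=\sum_i\zeta_i$ be either $T$ or $R$. Then

$$E(Z^2e^{\mathrm itL})=\sum_iE(\zeta_i^2e^{\mathrm it\eta_i})\prod_{k\ne i}\varphi_k+\sum_{i\ne j}E(\zeta_ie^{\mathrm it\eta_i})E(\zeta_je^{\mathrm it\eta_j})\prod_{k\ne i,j}\varphi_k .$$

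As $E\zeta_i=0$, we have $|E(\zeta_ie^{\mathrm it\eta_i})|\le|t|(E\zeta_i^2\,E\eta_i^2)^{1/2}$. By (8), for $|t|\le1$ each product has modulus at most $\exp\{-0.4t^2(\operatorname{Var}L-0.55)\}$. The Cauchy–Schwarz inequality and $0.1\tau^2\ge0.22$ therefore give

$$|E(Z^2e^{\mathrm itL})|\,e^{-\tau^2t^2/2}\le\operatorname{Var}Z\,(1+s_\pm^2t^2)\,e^{-0.4s_\pm^2t^2},\qquad|t|\le1 .$$

Let $p$ be the density of $U$. Its Fourier transform $h(t)e^{-\tau^2t^2/2}$ vanishes outside $[-1,1]$. So for every real $u$,

$$E\{Z^2p(u-L)\}\le\frac{\operatorname{Var}Z}{2\pi s_\pm}\int(1+y^2)e^{-0.4y^2}dy\le\frac{1.1\operatorname{Var}Z}s .$$

Applying this to $R$ and to $T$ shows that $E\{Hp(u-L)\}\le1.65\,\kappa/s$.

The density $f_\tau$ of $\tau G$ satisfies

$$f_\tau(u-y)=f_\tau(u)^{1-y}f_\tau(u-1)^y\,e^{y(1-y)/(2\tau^2)}.$$

For $0\le y\le1$ this is at most $1.01\{f_\tau(u)+f_\tau(u-1)\}$. After convolution with the law of $B$, the same inequality holds for $p$. Consequently

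$$\Pr(\ell-H<L+U\le\ell,\ H\le1)=E\Big\{1(H\le1)\int_0^Hp(\ell-L-y)\,dy\Big\}\le\frac{2.02\times1.65\,\kappa}s .$$

Summing over the two signs and using (5),

$$\sum_\pm\Pr(\ell-H<L_\pm+U\le\ell,\ H\le1)\le2.1\,z^2/s^2.\tag{11}$$

*Step 6: conclusion.* By (6), (7), (10) and (11),

$$\Pr(\mathcal F)\le2\bar\Phi(\ell/s)+7.7z^2/s^2 .$$

The Mills ratio is decreasing, so $\bar\Phi(y)\le\bar\Phi(z)e^{-(y^2-z^2)/2}$ for $y\ge z$. By convexity, $e^{-1.33u}\le1-0.7u$ on $[0,1]$. Together with (5), these give

$$2\bar\Phi(\ell/s)\le\gamma\exp\Big\{-\frac{z^2(v-s^2)}{2s^2}\Big\}\le\gamma e^{-1.33\tau^2/s^2}\le\gamma-\frac{0.7\gamma\tau^2}{s^2}=\gamma-\frac{8.4z^2}{s^2}.$$

Hence $\Pr(\mathcal F)\le\gamma$. ∎

### Proof of Theorem 1 and Corollary 1

Given $\mathbf S$, the group estimates are independent and their means average to $\overline{DE}_c$. Lemma 2 gives the conditional statement.

For the unconditional statement, draw an $\alpha_0$ allocation for every group in advance, independently of $\mathbf S$, and use it if the group is selected. This defines independent $D_1,\dots,D_N$ whose means average to $\overline{DE}$. The observed estimates are a simple random sample of them. As (2) is symmetric in its inputs, Lemmas 1 and 2 give the coverage. The bound (3) follows from $\sqrt{a+b}\le\sqrt a+b/(2\sqrt a)$.

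For the corollary, Lemma 1 and Hoeffding's (1963) inequality give

$$\Pr(|\widehat{DE}-\overline{DE}|>\varepsilon_H)\le2e^{-C\varepsilon_H^2/2}=\gamma .$$

The choice between the two intervals does not depend on the data, so coverage is retained. Since $\hat\sigma^2/C\le1/(C-1)$, the reported half-length is at most $\varepsilon_H$. Since $z^2<2\ln(2/\gamma)$, the rule selects $I_{DE}$ for large $C$. Finally, $M_i\ge2$, so the expression in braces in (1) is at least $4(1-q)^2+1$. This is at least $4q$ when $q\le1/2$, and then $\varepsilon^*\ge\varepsilon_H$. ∎

### Proof of Theorem 2

Let block $b$ be the union of the two sets numbered $b$. The pair formed by the partition into blocks and the assignment $\mathbf S$ is uniform over all pairs in which each block has $N/g$ groups, of which $C/g$ are assigned to $\alpha_0$. Given the partition, the assignment is therefore an independent complete randomization in each block.

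The $x_b\in[-1,1]$ are then conditionally independent, and each is unbiased for the average effect in its block. The blocks have equal size, so these averages have the population effect as their mean. Lemma 2 gives the coverage.

Now condition on the data. The mean of a random set of $C/g$ groups from the $\alpha_0$ arm has variance $(g-1)s_0^2/C$, and the other arm is analogous. The two splits are independent, so

$$E\{(x_b-\bar x)^2\mid\text{data}\}=(g-1)\hat V,\qquad E\{V(\mathbf x)\mid\text{data}\}=\hat V.$$

Jensen's inequality gives the bound on length. For fixed rational $q$, $g$ is proportional to $N$, which gives the last statement. ∎

### Proof of Theorem 3

Write $n=C$. Let $P_\theta$ be the law of $n$ independent draws from $F_\theta$, together with independent auxiliary variables whose law does not depend on $\theta$. For a density $w$ on $\Theta$, let $P_w=\int P_\theta\,w(\theta)\,d\theta$. Following Pratt (1961), we bound expected length through a bound on probabilities of coverage under $P_w$.

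**Lemma 3.** *Let $w$ be a bounded density on $\Theta$ with a Lipschitz derivative and with $(w')^2$ at most a constant multiple of $w$. Let $J\subset\Theta$ be compact. There is a constant $c_0$ such that, for all $n$, all $\theta\in J$ and all events $\mathcal E$ with $P_\theta(\mathcal E)\ge1-\gamma-1/n$,*

$$P_w(\mathcal E)\ge2z\sigma_\theta w(\theta)n^{-1/2}-c_0n^{-3/2}.$$

*Proof.* All $O$ terms below are uniform in $\theta\in J$. If $nw(\theta)$ is below any fixed constant, the claim holds with $c_0$ large. We may thus assume that $\delta=\{nw(\theta)\}^{-1/2}$ is small. Both $n^{-1/2}$ and $w'(\theta)/\{w(\theta)\sqrt n\}$ are $O(\delta)$.

Let $Z$ be the sample mean standardized under $P_\theta$. The likelihood ratio $\Lambda=dP_w/dP_\theta$ is a mixture of exponential functions of $Z$, so it is convex in $Z$.

Suppose that $|Z|\le z+1$, and put $\theta'=\theta+\sigma_\theta u/\sqrt n$. For $|u|\le\ln n$, the log likelihood ratio of $\theta'$ to $\theta$ is

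$$uZ-\frac{u^2}2+\frac{b_1u^2Z+b_2u^3}{\sqrt n}+O\Big(\frac{1+u^4}n\Big),$$

with bounded coefficients $b_1$ and $b_2$. Also

$$w(\theta')=w(\theta)+w'(\theta)\sigma_\theta u/\sqrt n+O(u^2/n).$$

The likelihood is unimodal in $\theta'$, so the region $|u|>\ln n$ contributes $O(e^{-(\ln n)^2/4})$ to $\Lambda$. The terms of order $n^{-1/2}$ change sign under $(u,Z)\mapsto(-u,-Z)$. Integrating over $u$ therefore gives

$$\Lambda=m\,e^{Z^2/2}\{1+Q(Z)+O(\delta^2)\},\qquad m=\sqrt{2\pi/n}\;\sigma_\theta w(\theta),$$

where $Q$ is an odd polynomial of degree at most three with coefficients $O(\delta)$.

For small $\delta$, the ratio $\Lambda/m$ is below $e^{z^2/2}$ at $Z=0$ and above it at $Z=\pm(z+1)$. By convexity it is above $e^{z^2/2}$ whenever $|Z|\ge z+1$. Let $f(y)=(e^{z^2/2}-e^{y^2/2})_+$. Then, for all $Z$,

$$(e^{z^2/2}-\Lambda/m)_+\le f(Z)-e^{Z^2/2}Q(Z)1(|Z|\le z)+O(\delta)\,1\{\,||Z|-z|\le O(\delta)\}+O(\delta^2).$$

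The second term on the right is odd in $Z$ and has total variation $O(\delta)$. By the Berry–Esseen theorem, it and the third term have expectation $O(\delta^2)$.

We claim that $Ef(Z)=Ef(G)+O(1/n)$. The function $f$ is even, continuous and compactly supported, and $f'$ has bounded variation. Its Fourier transform $\hat f(t)$ is thus even and $O\{(1+t^2)^{-1}\}$. With $\varphi_Z$ the characteristic function of $Z$,

$$Ef(Z)-Ef(G)=\frac1{2\pi}\int\hat f(t)\{\operatorname{Re}\varphi_Z(t)-e^{-t^2/2}\}\,dt .$$

The cubic term of $\log\varphi_Z$ is imaginary. So for $|t|\le c_1\sqrt n$, with $c_1$ small, the expression in braces is $O\{(t^4+t^6)e^{-t^2/4}/n\}$.

For larger $|t|$, let $d$ be the distance between two support points of $F$. For some $c_2>0$,

$$|\varphi_Z(t)|\le\exp\big[-c_2n\{1-\cos(td/(\sigma_\theta\sqrt n))\}\big].$$

This bound has period of order $\sqrt n$ and integral $O(1)$ over each period. The region $|t|>c_1\sqrt n$ therefore contributes $O\{\sum_{k\ge1}(k^2n)^{-1}\}=O(1/n)$. This proves the claim.

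Finally,

$$\frac{P_w(\mathcal E)}m\ge e^{z^2/2}P_\theta(\mathcal E)-E(e^{z^2/2}-\Lambda/m)_+\ge e^{z^2/2}(1-\gamma)-Ef(G)-O(\delta^2).$$

Since $Ef(G)=e^{z^2/2}(1-\gamma)-2z/\sqrt{2\pi}$ and $m\delta^2=O(n^{-3/2})$, the lemma follows. ∎

*Reduction to independent sampling.* Under the random schedule, the observed group estimates are $n$ independent draws from $F_\theta$, independent of the assignments. Because $K_{0,i}\ne K_{1,i}$, groups assigned to $\alpha_1$ show only zero outcomes. The data are thus described by $P_\theta$, with the assignments among the auxiliary variables. In particular $E_\theta\hat\sigma^2=\sigma_\theta^2$, and Jensen's inequality gives

$$E_\theta|I_{DE}|\le2z\sqrt{\sigma_\theta^2/n+8\tau^2/n^2},$$

which implies (4).

The direct effect of the random schedule is

$$\overline{DE}=\frac1N\sum_i\frac1{M_i}\sum_{\mathbf a}D_i(\mathbf a).$$

It has mean $\theta$ and variance at most $1/(N\min_iM_i)\le n^{-4}$. Let $I^+$ be $I$ widened by $n^{-3/2}$ at each end. By Chebyshev's inequality,

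$$P_\theta(\theta\in I^+)\ge1-\gamma-1/n .$$

By Fubini's theorem, for any density $w$,

$$\int E_\theta|I^+|\,w(\theta)\,d\theta\ge\int_\Theta P_w(\theta\in I^+)\,d\theta.\tag{12}$$

*Part (a).* The stated density, extended by zero, meets the conditions of Lemma 3. Apply the lemma with $J=[\theta_0,\theta_1]$ and $\mathcal E=\{\theta\in I^+\}$, and substitute in (12). Since $|I^+|\le|I|+2n^{-3/2}$, part (a) follows.

*Part (b).* We count acceptance points, as in Crow (1956). Here $\sigma_\theta=\sqrt{1-\theta^2}$, and $I^+$ is a function of the number of group estimates equal to one. Let $\nu(\theta)$ be the number of values of this count for which $\theta\in I^+$.

Take $w=1/2$ on $(-1,1)$. The count is uniform on $\{0,\dots,n\}$ under $P_w$, so $P_w(\theta\in I^+)=\nu(\theta)/(n+1)$. Fix $\beta\in(0,1)$ and let $J=[-1+\beta,1-\beta]$. Since $\nu(\theta)$ is an integer, Lemma 3 gives

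$$\nu(\theta)\ge\lceil y_n(\theta)\rceil,\qquad y_n(\theta)=z\sigma_\theta\sqrt n-2c_0n^{-1/2},\qquad\theta\in J .$$

When $\theta$ is uniform on $J$, the variable $\sigma_\theta$ has a density. By the Riemann–Lebesgue lemma, the fractional part of $y_n(\theta)$ then converges in law to the uniform distribution. Hence

$$\int_J\nu(\theta)\,d\theta\ge z\sqrt n\int_J\sigma_\theta\,d\theta+1-\beta-o(1).$$

A cruder bound suffices outside $J$. The binomial law is unimodal, so its most probable sets of a given size include a run of consecutive integers. The count has standard deviation $\sigma_\theta\sqrt n/2$. The Berry–Esseen theorem thus gives, uniformly in $\theta\in(-1,1)$,

$$1-\gamma-\frac1n\le2\Phi\Big\{\frac{\nu(\theta)}{\sigma_\theta\sqrt n}\Big\}-1+O\Big(\frac1{\sigma_\theta\sqrt n}\Big).$$

The slope of $\Phi$ is bounded below on $[0,z]$, so $\nu(\theta)\ge z\sigma_\theta\sqrt n-c_3$, with $c_3$ depending only on $\gamma$. Combining the two bounds with (12),

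$$\frac12\int_{-1}^1E_\theta|I^+|\,d\theta\ge\frac1{n+1}\Big\{z\sqrt n\int_{-1}^1\sigma_\theta\,d\theta+1-\beta-2c_3\beta-o(1)\Big\}.$$

Replacing $n+1$ by $n$ and $I^+$ by $I$ costs $O(n^{-3/2})$. Since $\beta$ is arbitrary, part (b) follows. ∎
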